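# The Sharp Value of Channel Memory for Low-Power Status Updates over Monotone Markov Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy a status updating sensor can save by exploiting the time correlation of a fading channel. The channel is any stochastically monotone scalar Markov chain with a fixed marginal law. Packets take one slot and are decoded without combining, and the scheduler may use any power control. Let $c$ be the least energy per delivery on the memoryless channel with the same marginal law, and let $a$ be the long-run distribution of the *age of information* (AoI). A memoryless channel requires average energy at least $c\max_d a(d)$. We prove that, with memory and ACK/NACK feedback but no channel sensing, the average energy is at least $\frac c2\sum_d a(d)^2$. Over the class of channels and power sets with a given $c$, this is tight for every nonincreasing, finitely supported $a$. Consequently, the memoryless lower bound on average AoI remains valid once the energy is multiplied by $9/4$ (3.52 dB), and no smaller factor works for the whole class. We also find the best factor for each number of channel states and each number of parallel channels. With delayed channel sensing the gain is unbounded: the best AoI over the class scales as the inverse square root of the energy.

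## I. Introduction

A battery-powered sensor has to keep a remote monitor up to date while spending little energy. Freshness is measured by the age of information (AoI), which is the age of the newest update held by the monitor. The basic design question is how much energy a given level of freshness requires.

On memoryless channels this question has been studied for retransmissions, energy harvesting, power control and multi-user scheduling [2]–[6]. Lower bounds such as those in [2], [3] follow from a simple count. Each delivery costs at least some energy $c$ on average, and a small AoI needs frequent deliveries. For one sensor, this gives
$$\bar A\ \ge\ \frac12+\frac{c}{2\bar E},\tag{1}$$
where $\bar A$ is the average AoI and $\bar E$ is the average energy per slot.

Fading, however, has memory. Tang et al. [7] treat multi-state Markov channels whose state is known before transmission. Yao, Bedewy and Shroff [1], whose paper is our starting point, remove this knowledge. They study a Gilbert–Elliott channel both without sensing and with delayed sensing, and show that mixtures of threshold policies are optimal. Wang et al. [8] develop index policies for many unobserved two-state channels. For throughput, memory is known to be useful even when only acknowledgements are observed [9].

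These works show how to use channel memory, but they do not determine how much it can be worth for freshness. With many channel states and power levels, the scheduler's belief is a probability distribution over the states, and the dynamic program has no apparent explicit solution. The count behind (1) also fails. A scheduler can recognize good periods from its acknowledgements and lower its power, so its energy per delivery can be an arbitrarily small fraction of $c$.

We replace that count with one that holds for all monotone Markov fading channels. Our contributions, for the model of Section II, are the following.

- Without channel sensing, the average energy is at least $c/2$ times the collision probability of the AoI distribution (Theorem 1). This holds even if every ACK reports the entire past of the channel.
- The bound is approached by birth–death channels with suitably chosen power levels and one-bit feedback (Theorem 2). This gives the best age–energy tradeoff over the class for every strictly increasing unbounded age penalty (Corollary 1).
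- Inequality (1) holds with $\bar E$ replaced by $\frac94\bar E$, and $9/4$ is best possible. For two-state channels with power control the best factor is $(27/23)^2$, and a recursion gives it for every number of states (Theorem 3).
- With sensing delay $\delta$ and a small energy budget $E_{\max}$, the best average AoI over the class is within a factor of 6 of $\sqrt{c(\delta+1)/E_{\max}}$ (Theorem 4). Without sensing but with a choice among $M$ independent channels, we find the best factor exactly, and it grows linearly in $M$ (Theorem 5).

Sharpness always refers to the class. For a prescribed fading law or a single power level, our bounds hold but need not be attained.

The proofs use three known tools: the decomposition into inter-delivery intervals (as in [2]), Harris's correlation inequality [10], [11], and the upper-tail average of Hardy and Littlewood [12]. The step that we believe is new is to charge each delivery against the channel state in *every* slot of the interval that precedes it.

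Section II describes the model, and Section III gives the memoryless benchmark. Section IV treats scheduling without sensing, and Section V treats delayed sensing. Section VI covers several channels and sensors, and Section VII lists numerical values.

## II. System Model

A sensor sends updates to a monitor in slots $t=1,2,\dots$. Each transmission takes one slot and is decoded on its own.

### A. Channel Model

The channel state $h_t$ takes values in a closed subset of $\mathbb R$, and larger values are better. The process $(h_t)$ is a Markov chain, and every $h_t$ has the same law $\nu$. The transition kernel may depend on $t$.

**Definition 1** ([13]). The channel is *monotone* if $\mathbb P(h_{t+1}>y\mid h_t=x)$ is nondecreasing in $x$ for all $y$ and $t$.

In words, a better channel now makes a better channel next more likely. Examples include:

- the Gilbert–Elliott channel with $p_{11}\ge p_{01}$, as in [1];
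- birth–death channels with $P_{j,j+1}+P_{j+1,j}\le1$;
- log-normal shadowing driven by a first-order autoregression with a nonnegative coefficient;
- the power gain of first-order Gauss–Markov Rayleigh fading, since a noncentral chi-square law increases stochastically with its noncentrality;
- block fading with independent blocks and known boundaries.

### B. Transmission Scheduler and Channel State Information

In slot $t$ the scheduler chooses an action $u_t$, such as a power level. Action $u$ uses energy $C(u)\ge0$ and succeeds with probability $p(u,h_t)$. Both functions are measurable, and $p(u,\cdot)$ is nondecreasing. The idle action has $C=p=0$. The delivery indicator is
$$\theta_t=\mathbf 1\{\xi_t<p(u_t,h_t)\},$$
where the $\xi_t$ are i.i.d. uniform on $(0,1)$ and independent of the channel. We call a monotone channel together with such an action set a *monotone link*.

The scheduler knows the model and has a random seed $W$, independent of the channel and of $(\xi_t)$. Following [1], we consider two forms of channel state information.

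(i) *Without channel sensing*, $u_t$ depends on $W$ and $\theta_1,\dots,\theta_{t-1}$. In our lower bounds it may also depend on $h_1,\dots,h_r$, where $r<t$ is the last delivery slot. Our constructions do not use this extra information.

(ii) *With sensing delay* $\delta\in\{0,1,2,\dots\}$, $u_t$ may in addition depend on $h_1,\dots,h_{t-\delta}$. The delayed sensing of [1] is $\delta=1$.

We write $\delta=\infty$ for case (i).

### C. Age of Information

Let $\Delta_1=1$. Let $\Delta_{t+1}=1$ if $\theta_t=1$, and $\Delta_{t+1}=\Delta_t+1$ otherwise. This is the AoI when a fresh update is available in every slot, which we assume unless stated otherwise. If updates are generated once per frame of $K$ slots, as in [1], the AoI lies between $\Delta_t$ and $\Delta_t+K-1$.

For a horizon $n$, define
$$a_n(d)=\frac1n\sum_{t=1}^n\mathbb P(\Delta_t=d),\qquad A_n=\sum_d d\,a_n(d),\qquad E_n=\frac1n\sum_{t=1}^n\mathbb E\,C(u_t).$$
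Put $\bar A=\limsup_n A_n$ and $\bar E=\limsup_n E_n$. An *AoI distribution* of a policy is any pointwise limit point $a$ of $(a_n)$. No stationarity or unichain assumption is placed on policies.

The deliveries cut $\{1,\dots,n\}$ into *intervals*. Each interval ends with a delivery slot, except possibly the last. In an interval of length $T$, the AoI runs through $1,\dots,T$. Hence
$$a_n(d)=\tfrac1n\,\mathbb E\,\#\{\text{intervals of length at least }d\},\tag{2}$$
and every AoI distribution is nonincreasing.

## III. The Memoryless Benchmark

Let $\bar p(u)=\int p(u,x)\,\nu(dx)$, and define
$$c=\inf_{u:\ \bar p(u)>0}\frac{C(u)}{\bar p(u)}.$$
We assume $0<c<\infty$. The parameter $c$ depends on the marginal law and the actions, but not on the channel dynamics.

Suppose that the $h_t$ are independent and $\delta\ge1$. Then $u_t$ is independent of $h_t$, so $\mathbb E\,C(u_t)\ge c\,\mathbb E\,\theta_t$. Therefore
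$$\bar E\ \ge\ c\,a(1)=c\max_d a(d).\tag{3}$$
Since a distribution on the positive integers with masses at most $r$ has mean at least $\frac12+\frac1{2r}$, this gives (1).

The bound (1) is asymptotically tight at low power. If the sensor waits $\tau$ slots after each delivery and then repeats action $u$ until it succeeds, then $\bar E(2\bar A-1)\to C(u)/\bar p(u)$ as $\tau\to\infty$.

Our problem is to find what replaces (1) and (3) on a channel with memory. Some assumption on the dynamics is necessary. Consider a channel that cycles deterministically through $k$ states, exactly one of which is good, with unit transmission energy. Then $c=k$. After finding the phase, the sensor attains $\bar E=1/k$ and $\bar A=(k+1)/2$, so it beats (1) by a factor $k$ in energy. Monotonicity excludes such channels.

## IV. The Age–Energy Tradeoff without Channel Sensing

### A. Main results

The first result replaces the maximum in (3) by half the sum of squares.

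**Theorem 1.** On every monotone link without channel sensing, every policy and each of its AoI distributions $a$ satisfy
$$\bar E\ \ge\ \frac c2\sum_{d\ge1}a(d)^2.\tag{4}$$

The second result shows that no stronger bound holds for the class.

**Theorem 2.** Let $c>0$, let $a$ be a nonincreasing probability distribution on $\{1,2,\dots\}$ with finite support, and let $E_{\max}>\frac c2\sum_d a(d)^2$. Then there is a sequence of monotone links with parameter $c$, and of policies that use only ACK/NACK feedback, such that:

- $\bar E\le E_{\max}$;
- the AoI is bounded by one constant along the sequence;
- the AoI distributions converge to $a$.

The channels are irreducible finite birth–death chains, and the actions are power levels with threshold decoding.

Together, the two theorems reduce the search over all links and all policies to a water-filling problem.

**Corollary 1.** Let $f\ge0$ be strictly increasing and unbounded on the positive integers, and let $0<E_{\max}\le c/2$. Consider all monotone links with parameter $c$ and all policies without sensing that have $\bar E\le E_{\max}$. The infimum of $\limsup_n\frac1n\sum_{t\le n}\mathbb E f(\Delta_t)$ over these equals $\sum_d f(d)a_\tau(d)$, where
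$$a_\tau(d)=\frac{(\tau-f(d))^+}{\sum_{k\ge1}(\tau-f(k))^+}$$
and $\tau>f(1)$ is chosen so that $\sum_d a_\tau(d)^2=2E_{\max}/c$.

*Proof.* See Appendix C. ∎

For the average AoI we give a bound that also reflects the marginal law. Let $h\sim\nu$, and define
$$v(x)=\mathbb P(h\ge x),\qquad \bar p_x(u)=\mathbb E[p(u,h)\mid h\ge x],\qquad \kappa(x)=\inf_{u:\ \bar p(u)>0}\frac{C(u)}{\bar p_x(u)}.$$
Set $\kappa(x)=0$ when $v(x)=0$. The function $\kappa$ is nonincreasing. Since $\bar p(u)\le\bar p_x(u)\le\bar p(u)/v(x)$, we have
$$c\,v(x)\le\kappa(x)\le c.\tag{5}$$

**Theorem 3.** Consider a monotone link without channel sensing, with any frame length $K$. Let $\gamma=c/\big(\mathbb E\sqrt{\kappa(h)}\big)^2$.

(a) Every policy satisfies
$$\bar A\ \ge\ \frac12+\frac{c}{2\gamma\bar E},\qquad\text{and}\qquad\gamma\le\frac94.\tag{6}$$

(b) If the channel has at most $m$ states, then $\gamma\le\gamma_m:=s_m^{-2}$, where
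$$s_1=1,\qquad s_m=1-\frac4{27s_{m-1}^2}.$$
Moreover, $\gamma_m\to9/4$ as $m\to\infty$.

(c) For every $m$, $K$ and $c$, there is a sequence of $m$-state monotone links with power control, and of ACK/NACK policies, along which $\bar E\to0$ and $\bar E(2\bar A-1)\to c/\gamma_m$. Thus neither $\gamma_m$ nor $9/4$ can be reduced.

Throughput behaves differently. Apply Theorem 2 to the distribution that puts weight $r$ on age 1 and spreads the remaining weight uniformly over a long range. The delivery rate is close to $r$, and the energy per delivery is close to $cr/2$. The saving per delivered packet is therefore unbounded as $r\to0$. These cheap deliveries cluster in time, so they do little for freshness.

### B. Proof of Theorem 1

We first bound the cost of a delivery in terms of the channel state in any one slot of its interval. We then average over these slots. A policy can choose when to transmit, but every slot belongs to some interval, so the average sees the law $\nu$.

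We allow any $\delta\in\{0,1,\dots,\infty\}$ in this subsection, because Section V uses the same argument. Write $Z_t=\kappa(h_t)$.

**Lemma 1.** If $0\le r<s\le t$ and $t-s\le\delta$, then
$$\mathbb E\big[Z_s\theta_t\mathbf 1\{\Delta_t=t-r\}\big]\ \le\ \mathbb E\big[C(u_t)\mathbf 1\{\Delta_t=t-r\}\big].$$

*Proof.* See Appendix A. ∎

Fix a horizon $n$ and put $w=\delta+1$. Let $T_s$ be the length of the interval that contains slot $s$. Define
$$L_s=\begin{cases}\min(T_s,w)&\text{if $s$ is among the last $\min(T_s,w)$ slots of its interval,}\\ \infty&\text{otherwise,}\end{cases}$$
with $1/\infty=0$. Without sensing, $L_s=T_s$. Let $S$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Then $h_S\sim\nu$.

**Lemma 2.** For every policy,
$$E_n+\frac cn\ \ge\ \mathbb E\Big[\frac{Z_S}{L_S}\Big]\ \ge\ \frac c2\sum_{d=1}^{w}a_n(d)^2.\tag{7}$$

*Proof.* For fixed $r<t$, average Lemma 1 over the $\min(t-r,w)$ slots $s$ with $\max(r,t-w)<s\le t$. Then sum over all $0\le r<t\le n$. The right sides add up to $nE_n$.

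The event $\{\theta_t=1,\ \Delta_t=t-r\}$ says that $\{r+1,\dots,t\}$ is an interval ending in a delivery. Hence the left sides add up to the expectation of $\sum_s Z_s/L_s$, taken over the slots of all such intervals. At most one interval does not end in a delivery, and by (5) it contributes at most $c$. This proves the first inequality.

For the second inequality, we use the standard property of tail probabilities
$$\mathbb P(v(h)\le y)\le y,\qquad 0\le y\le1.\tag{8}$$
By (5) and (8), every event $B$ satisfies
$$\mathbb E[Z_S\mathbf 1_B]\ \ge\ c\int_0^1\mathbb P\big(B,\ v(h_S)>y\big)\,dy\ \ge\ c\int_0^1(\mathbb P(B)-y)^+dy=\frac c2\,\mathbb P(B)^2.$$
Let $L$ and $L'$ be independent copies of $L_S$. Since $1/k=\sum_{\ell\ge k}\frac1{\ell(\ell+1)}$,
$$\mathbb E\Big[\frac{Z_S}{L_S}\Big]=\sum_{\ell\ge1}\frac{\mathbb E[Z_S\mathbf 1\{L_S\le\ell\}]}{\ell(\ell+1)}\ \ge\ \frac c2\sum_{\ell\ge1}\frac{\mathbb P(L\le\ell)^2}{\ell(\ell+1)}=\frac c2\,\mathbb E\Big[\frac1{\max(L,L')}\Big].$$

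It remains to identify the last expectation. By (2), the quantity $\mathbb E[\mathbf 1\{L\ge d\}/L]$ equals $a_n(d)$ for $d\le w$. It is zero for $d>w$. Therefore
$$\sum_{d=1}^{w}a_n(d)^2=\mathbb E\sum_{d\ge1}\frac{\mathbf 1\{L\ge d,\ L'\ge d\}}{LL'}=\mathbb E\Big[\frac1{\max(L,L')}\Big].\qquad∎$$

To prove Theorem 1, take $w=\infty$ in (7). Let $n\to\infty$ along a subsequence on which $a_n\to a$, and apply Fatou's lemma. ∎

### C. Proof of Theorem 2

Let $\nu_1,\dots,\nu_m$ be positive probabilities that sum to one, and let $v_j=\nu_j+\dots+\nu_m$. Consider a channel with states $1,\dots,m$ and law $(\nu_j)$. Besides idling, the actions are $u\in\{1,\dots,m\}$, with
$$C(u)=c\,v_u,\qquad p(u,j)=\mathbf 1\{j\ge u\}.\tag{9}$$
Each of them has $C(u)/\bar p(u)=c$, so the link has parameter $c$.

This is ordinary power control. State $j$ has gain $1/v_j$, and a packet is decoded when power times gain is at least $c$. Such gains arise by quantizing the position of a terminal that is uniform in a disc, with path-loss exponent two.

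The next lemma lets the sensor use its own update period in each state.

**Lemma 3.** Let $\ell_1,\dots,\ell_m$ be positive integers. For the actions (9), there is a sequence of irreducible monotone birth–death channels with law $(\nu_j)$, and of ACK/NACK policies, with the following properties. The AoI never exceeds $\max_j\ell_j+2m$. Each policy has a unique AoI distribution $a'$. Along the sequence,
$$\bar E\to c\sum_j\frac{\nu_jv_j}{\ell_j},\qquad a'(d)\to\sum_j\frac{\nu_j}{\ell_j}\mathbf 1\{d\le\ell_j\}.\tag{10}$$
If all $\ell_j\ge K$, the policies can be chosen never to transmit after a delivery in the same frame of $K$ slots.

*Proof.* See Appendix B. ∎

Given $a$, put $q_\ell=\ell\,(a(\ell)-a(\ell+1))$. Then $q$ is a probability distribution with finite support, and $a(d)=\sum_{\ell\ge d}q_\ell/\ell$.

Fix $\eta>0$. Split each positive mass $q_\ell$ into finitely many pieces of size at most $\eta$, and give each piece the period $\ell$. List the pieces as $\nu_1,\dots,\nu_m$ so that their periods satisfy $\ell_1\ge\dots\ge\ell_m$. The limiting distribution in (10) is then $a$.

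Grouping pairs of states by their smaller index gives
$$\sum_d a(d)^2=\sum_{i,j}\frac{\nu_i\nu_j}{\max(\ell_i,\ell_j)}=\sum_j\frac{\nu_j(2v_j-\nu_j)}{\ell_j}.$$
Hence the limiting energy in (10) equals
$$\frac c2\sum_d a(d)^2+\frac c2\sum_j\frac{\nu_j^2}{\ell_j}\ \le\ \frac c2\sum_d a(d)^2+\frac{c\eta}2.$$
For small $\eta$ this is below $E_{\max}$. Discarding finitely many terms of the sequence completes the proof. ∎

### D. Proof of Theorem 3

*(a)* The AoI with frames is at least $\Delta_t$, so it suffices to treat $K=1$. An interval of length $T$ has total age $T(T+1)/2$. Hence
$$\mathbb E\,T_S=2A_n-1.\tag{11}$$
The Cauchy–Schwarz inequality and the first inequality of (7) give
$$\big(\mathbb E\sqrt{Z_S}\big)^2\ \le\ \mathbb E\Big[\frac{Z_S}{T_S}\Big]\,\mathbb E\,T_S\ \le\ \Big(E_n+\frac cn\Big)(2A_n-1).\tag{12}$$
The left side equals $c/\gamma$. Letting $n\to\infty$ proves the first claim. By (5) and (8),
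$$\mathbb E\sqrt{\kappa(h)}\ \ge\ \sqrt c\int_0^1\mathbb P(v(h)>y^2)\,dy\ \ge\ \sqrt c\int_0^1(1-y^2)\,dy=\tfrac23\sqrt c,$$
so $\gamma\le9/4$.

*(b)* Let $s_m$ denote the minimum of $\sum_j\nu_j\sqrt{v_j}$ over all laws on $m$ ordered states. By (5), $\gamma\le s_m^{-2}$. The sequence $(s_m)$ is nonincreasing, and the integral above shows that $s_m\ge2/3$.

Clearly $s_1=1$. Give mass $1-y$ to the worst state and rescale the law on the others. This yields
$$s_m=\min_{0\le y\le1}\big(1-y+y^{3/2}s_{m-1}\big)=1-\frac4{27s_{m-1}^2},$$
where the minimum is attained at $y=4/(9s_{m-1}^2)\le1$. By induction $s_m>2/3$, so the minimizing law has positive masses. The limit $s$ of $(s_m)$ satisfies
$$27s^3-27s^2+4=(3s-2)^2(3s+1)=0,$$
and hence $s=2/3$.

*(c)* Apply Lemma 3 to the minimizing law, with $\ell_j=\lceil b\sqrt{v_j}\,\rceil$. As $b\to\infty$, the limits in (10) satisfy
$$\bar E=\frac{c\,s_m}{b}(1+o(1)),\qquad 2\bar A-1=\sum_j\nu_j\ell_j=b\,s_m(1+o(1)).$$
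For large $b$, all $\ell_j\ge K$, and frames add at most $K-1$ to the AoI. A diagonal sequence therefore has $\bar E\to0$ and $\bar E(2\bar A-1)\to c\,s_m^2$. ∎

## V. Scheduling with Delayed Channel Sensing

Sensing lets the scheduler wait for a good state without paying for failed transmissions. Its effect on the bound is to truncate the sum in (4).

**Theorem 4.** Let the sensing delay $\delta$ be finite, and put $w=\delta+1$.

(a) On every monotone link, every policy satisfies
$$\bar E\ \ge\ \frac c2\sum_{d=1}^{w}a(d)^2\qquad\text{and}\qquad\bar E\ \ge\ \frac{c\,w}{2(2\bar A+w-2)^2}.$$

(b) Let $0<E_{\max}\le c/(8w)$. Let $A^\star$ be the infimum of $\bar A$ over all monotone links with parameter $c$ and all policies with $\bar E\le E_{\max}$. Then
$$\frac16\sqrt{\frac{c\,w}{E_{\max}}}\ \le\ A^\star\ \le\ \sqrt{\frac{c\,w}{E_{\max}}}.$$
The upper bound needs only one power level.

*Proof.* (a) The first bound follows from (7). For the second, note that $\max(T_S,w)\le T_S+w-1$. Jensen's inequality and (11) give
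$$\sum_{d=1}^w a_n(d)=\mathbb E\Big[\frac{w}{\max(T_S,w)}\Big]\ \ge\ \frac{w}{2A_n+w-2}.$$
By the Cauchy–Schwarz inequality, $\sum_{d\le w}a_n(d)^2\ge w/(2A_n+w-2)^2$. Substitute this in (7) and let $n\to\infty$.

(b) Put $y=\sqrt{cw/(2E_{\max})}$, so that $y\ge2w$. Part (a) gives $2\bar A\ge y-w\ge y/2$. Since $4\sqrt2<6$, the lower bound follows.

For the upper bound, let $\varepsilon=\sqrt{E_{\max}/(cw)}<1$. Take the stationary channel on $\{0,1,\dots,w\}$ that, in each slot, jumps to $w$ with probability $\varepsilon$ and otherwise moves from $x$ to $\max(x-1,0)$. Both moves preserve order, so the channel is monotone.

A transmission succeeds exactly when $h_t\ge1$. This has probability $\bar p=1-(1-\varepsilon)^w\le w\varepsilon$. Let each transmission cost $c\bar p$, so that the link has parameter $c$.

Transmit in slot $t$ exactly when $h_{t-\delta}=w$. Then $h_t\ge w-\delta=1$, so the transmission succeeds. After slot $\delta$, the deliveries are i.i.d. Bernoulli$(\varepsilon)$. Thus $\bar A=1/\varepsilon$ and $\bar E=c\bar p\varepsilon\le cw\varepsilon^2=E_{\max}$. ∎

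The two cases of [1] therefore have different scaling laws over the class. At low power, the best AoI is of order $c/E_{\max}$ without sensing. It is of order $\sqrt{c/E_{\max}}$ with any fixed sensing delay.

## VI. Several Channels and Several Sensors

Memory is worth more when the sensor can also choose where to transmit.

**Theorem 5.** Suppose that a sensor has $M$ independent monotone links, each with parameter at least $c$. It uses at most one link per slot and has no channel sensing. Then
$$\bar A\ \ge\ \frac12+\frac{c}{2\Gamma_M\bar E},\qquad \Gamma_M=\prod_{i=1}^M\Big(1+\frac1{2i}\Big)^2.$$
The constant $\Gamma_M$ is best possible over such systems, and $M+1\le\Gamma_M\le2M+1$.

*Proof.* Let $h_t^i$ and $\kappa_i$ refer to link $i$, and put $Z_t=\min_i\kappa_i(h_t^i)$. Lemma 1 holds for this $Z_t$, as shown at the end of Appendix A. Hence (12) holds, with $c/n$ replaced by $c_1/n$, where $c_1$ is the parameter of link 1.

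Independence, (5) and (8) give $\mathbb P(Z_t>cy^2)\ge(1-y^2)^M$ for $0\le y\le1$. Thus
$$\mathbb E\sqrt{Z_t}\ \ge\ \sqrt c\int_0^1(1-y^2)^Mdy=\sqrt{c/\Gamma_M},$$
which proves the bound.

For sharpness, take $M$ independent copies of the link (9) with $\nu_j=1/m$. List the $mM$ link–action pairs in order of nondecreasing energy, and run the policy of Appendix B along this list. Use the period $\lceil b\sqrt{v_u}\,\rceil$ for action $u$.

In an epoch in which all channels are constant, the policy settles on an action of energy $cV$, where $V=\min_i v(h^i)$. As in Theorem 3(c), $\bar E(2\bar A-1)$ therefore approaches $c(\mathbb E\sqrt V)^2$. As $m\to\infty$, $V$ converges in law to the minimum of $M$ independent uniform variables, so this value tends to $c/\Gamma_M$.

The last claim follows by multiplying the inequalities $\frac{i+1}{i}\le(1+\frac1{2i})^2\le\frac{2i+1}{2i-1}$. ∎

In contrast, sharing a budget among sensors does not enlarge the factor $9/4$.

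**Corollary 2.** Consider finitely many sensors, each with its own independent monotone link, with parameters $c_i$ and weights $\alpha_i>0$. A central scheduler sees all feedback but has no channel sensing. If the total long-run average energy is at most $E_{\max}$, then
$$\sum_i\alpha_i\Big(\bar A_i-\frac12\Big)\ \ge\ \frac{2}{9E_{\max}}\Big(\sum_i\sqrt{\alpha_ic_i}\Big)^2.$$

*Proof.* For sensor $i$, include the channels and decoding variables of all other sensors in the seed $W$. Then (12) gives $(E_{i,n}+c_i/n)(2A_{i,n}-1)\ge4c_i/9$. Multiply by $\alpha_i$, take square roots and sum over $i$. Apply the Cauchy–Schwarz inequality and let $n\to\infty$. ∎

With unit energies and at most one transmission per slot, we have $E_{\max}=1$ and $c_i=1/\bar p_i$. Corollary 2 then extends the bound of [2, Theorem 6] for one-slot frames to monotone Markov channels, with its leading term multiplied by $4/9$.

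## VII. Numerical Values

The table lists the factor by which the energy in (1) is multiplied when there is no sensing. All entries are evaluated from the formulas above.

| Class of monotone links | Factor | dB | Status |
|---|---|---|---|
| 2 states | 1.378 | 1.39 | sharp |
| 3 states | 1.579 | 1.98 | sharp |
| 4 states | 1.704 | 2.31 | sharp |
| 8 states | 1.936 | 2.87 | sharp |
| Any state space | 2.250 | 3.52 | sharp |
| Two parallel links | 3.516 | 5.46 | sharp |
| Rayleigh marginal, any power | 2.119 | 3.26 | upper bound |

In the last row, $h$ is exponential with mean one, and power $u$ succeeds when $uh\ge1$. Then $c=e$. Also $\kappa(x)=e^{1-x}$ for $x\le1$, and $\kappa(x)=1/x$ for $x\ge1$. Hence
$$\mathbb E\sqrt{\kappa(h)}=\tfrac23\sqrt e\,\big(1-e^{-3/2}\big)+\int_1^\infty x^{-1/2}e^{-x}dx\approx1.1327.$$
This row applies to first-order Gauss–Markov Rayleigh fading with any correlation coefficient.

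## VIII. Conclusion

We found the best age–energy tradeoff over all monotone Markov links without channel sensing. The least energy for an AoI distribution is $c/2$ times its collision probability. For the average AoI, memory improves on the memoryless bound by at most 3.52 dB, and slowly varying channels with power control approach this limit. Larger gains become possible with sensing or with a choice among channels.

We have not determined the exact gain for a prescribed marginal law such as Rayleigh, or the exact constant with delayed sensing. Non-Markov fading and packet combining lie outside our model.

## Appendix A: Proof of Lemma 1

We use Harris's inequality [10] in the form given in [11, Theorem 2.1]. Let $F$ and $G$ be bounded functions of finitely many independent real random variables. If $F$ is nonincreasing and $G$ is nondecreasing in each variable, then $\mathbb E[FG]\le\mathbb E F\,\mathbb E G$.

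*Step 1: the state limits the efficiency of later transmissions.* Fix an action $u$, and let $g_u(x)=\mathbb E[p(u,h_t)\mid h_s=x]$. We claim that
$$\kappa(x)\,g_u(x)\le C(u).\tag{13}$$
This is trivial if $v(x)=0$, so assume $v(x)>0$. Monotone kernels map nondecreasing functions to nondecreasing functions, so $g_u$ is nondecreasing. Hence
$$v(x)g_u(x)\le\mathbb E\big[p(u,h_t)\mathbf 1\{h_s\ge x\}\big]\le\mathbb E\big[p(u,h_t)\mathbf 1\{h_t\ge x\}\big]=v(x)\bar p_x(u).$$
To see the second inequality, take expectations in
$$\big(p(u,h_t)-p(u,x)\big)\big(\mathbf 1\{h_t\ge x\}-\mathbf 1\{h_s\ge x\}\big)\ge0,$$
and use $\mathbb P(h_t\ge x)=\mathbb P(h_s\ge x)$. Thus $g_u(x)\le\bar p_x(u)$, and (13) follows from the definition of $\kappa$.

*Step 2: the actions up to the next delivery are already determined.* Let
$$\mathcal G=\sigma(W,h_1,\dots,h_s,\xi_1,\dots,\xi_{s-1}).$$
The feedback before slot $s$ is $\mathcal G$-measurable, and so is the event $B_s=\{\Delta_s=s-r\}$.

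On $B_s$, let $\bar u_s,\dots,\bar u_t$ be the actions that the policy takes if slots $s,\dots,t-1$ bring no delivery. Along that history, no new ACK arrives. Sensing reveals states only up to slot $t-\delta\le s$. Hence these actions are $\mathcal G$-measurable.

Put $B=\{\Delta_t=t-r\}$, so that $B\subseteq B_s$ and $u_t=\bar u_t$ on $B$. Define
$$F=\prod_{i=s}^{t-1}\big(1-p(\bar u_i,h_i)\big),$$
with $F=1$ if $s=t$. Integrating out $\xi_s,\dots,\xi_t$ gives, on $B_s$,
$$\mathbb P(B\mid\mathcal G)=\mathbb E[F\mid\mathcal G],\qquad \mathbb E[\theta_t\mathbf 1_B\mid\mathcal G]=\mathbb E[F\,p(\bar u_t,h_t)\mid\mathcal G].$$

*Step 3: failures do not raise the success probability.* Given $\mathcal G$, the sequence $h_s,\dots,h_t$ is the Markov chain started at $h_s$. We can generate it as $h_{i+1}=Q_i(h_i,U_i)$. Here the $U_i$ are independent uniform variables, and $Q_i(x,\cdot)$ is the quantile function of the transition law from $x$.

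By monotonicity, $Q_i$ is nondecreasing in both arguments. So $F$ is nonincreasing in each $U_i$, and $p(\bar u_t,h_t)$ is nondecreasing in each $U_i$. Harris's inequality gives
$$\mathbb E[\theta_t\mathbf 1_B\mid\mathcal G]\ \le\ \mathbb P(B\mid\mathcal G)\,g_{\bar u_t}(h_s).$$
Multiply by $Z_s=\kappa(h_s)$, apply (13), and take expectations. This proves the lemma.

For $M$ independent links, include all $M$ channel histories in $\mathcal G$, and generate each chain from its own uniform variables. Steps 2 and 3 are unchanged. If $\bar u_t$ uses link $i$, apply (13) to that link and use $Z_s\le\kappa_i(h_s^i)$. ∎

## Appendix B: Proof of Lemma 3

*The channel.* Take an integer $N>m$ and put $\varepsilon=N^{-2}$. From state $j$, the channel moves to each neighboring state $k$ with probability $\frac\varepsilon2\min(1,\nu_k/\nu_j)$. Otherwise it stays at $j$.

The chain is irreducible and satisfies detailed balance for $(\nu_j)$. We start it in this law. It is monotone because $P_{j,j+1}+P_{j+1,j}\le1$. In each slot it moves with probability at most $\varepsilon$.

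*The policy.* We use power ramping with periodic resets. Divide time into epochs of $N$ slots.

1. In the first slot of an epoch, discard any pending plan and transmit with the cheapest action, $u=m$.
2. After a NACK for action $u$, transmit in the next slot with the next action in order of energy, $u-1$.
3. After an ACK for action $u$, transmit with $u$ again $\ell_u$ slots later.

Let $\ell^*=\max_j\ell_j$. Action 1 always succeeds, so an uninterrupted ramp lasts at most $m$ slots. A ramp that starts with an epoch is never interrupted. Hence the AoI is at most $\ell^*+2m$, and every epoch contains a delivery.

The actions in an epoch depend only on the channel in that epoch. The ages depend only on the channel in that epoch and the previous one. By stationarity, all epochs after the first have the same law, so $a_n$ and $E_n$ converge as $n\to\infty$.

*Performance.* The channel stays at $j$ throughout a given epoch with probability between $\nu_j(1-1/N)$ and $\nu_j$. On this event, the first ACK is for action $j$, and all later transmissions in the epoch succeed.

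Apart from at most $m+\ell^*$ slots, such an epoch consists of complete periods of length $\ell_j$. In each period the AoI runs through $1,\dots,\ell_j$, and the energy is $cv_j$.

The channel changes during the epoch with probability at most $1/N$, and no slot costs more than $c$. Letting $N\to\infty$ gives (10).

Finally, suppose that all $\ell_j\ge K$, and take $N$ to be a multiple of $K$. After a delivery, the next transmission either comes at least $K$ slots later or begins a new epoch. In both cases it lies in a new frame. ∎

## Appendix C: Proof of Corollary 1

Put $\rho=2E_{\max}/c\in(0,1]$. The quantity $\sum_d a_\tau(d)^2$ is continuous in $\tau>f(1)$, and it equals one for $\tau\le f(2)$. For every $k$ and every $\tau>f(k)$,
$$\sum_d a_\tau(d)^2\le a_\tau(1)\le\frac{\tau-f(1)}{k(\tau-f(k))}.$$
So it tends to zero as $\tau\to\infty$, and the required $\tau$ exists.

*Lower bound.* Consider a policy with finite average penalty. Since $f$ is increasing and unbounded, the sequence $(a_n)$ is tight. Any limit point $a$ is therefore a probability distribution. By Fatou's lemma, the average penalty is at least $\sum_d f(d)a(d)$. By Theorem 1, $\sum_d a(d)^2\le\rho$.

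Let $\Lambda=\sum_k(\tau-f(k))^+$. Then $f(d)\ge\tau-\Lambda a_\tau(d)$, with equality on the support of $a_\tau$. The Cauchy–Schwarz inequality gives
$$\sum_d f(d)a(d)\ \ge\ \tau-\Lambda\sum_d a_\tau(d)a(d)\ \ge\ \tau-\Lambda\rho=\sum_d f(d)a_\tau(d).$$

*Upper bound.* Fix $k>1/\rho$. Mix $a_\tau$ with the uniform distribution on $\{1,\dots,k\}$, giving the latter weight $\eta>0$. The mixture is nonincreasing and has finite support. By convexity, its sum of squares is strictly below $\rho$, so Theorem 2 applies.

The AoI is uniformly bounded along the sequence given by Theorem 2. Hence the average penalties converge to that of the mixture. Letting $\eta\to0$ completes the proof. ∎
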